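# Open-Loop Stability, Side Constraints, and Attainable Performance in Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We characterize the average performance attainable by periodic operation that is stable without feedback. The plant is smooth, with a compact convex control set and a compact invariant state set. One constant interior control is assumed to bring it to an exponentially stable equilibrium with controllable linearization. No genericity or normality condition is imposed. For processes reachable from this equilibrium, stability can be replaced, without changing the closure of the set of attainable averages, by one integral inequality for each irreducible factor of the variational equation. The inequalities are imposed on the plant extended by Riccati equations. A generic plant needs only one. Every relative interior point of the resulting set is attained exactly by a globally attracting periodic process. An unstable process that satisfies the inequalities strictly can be stabilized by rare interruptions. Under disturbances of size $\delta$ the loss in performance is $O(1/\log(1/\delta))$, and this order is sharp for the mean-square deviation from an unstable steady state.

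## I. INTRODUCTION

For the control process

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,\tag{1.1}$$

periodic operation consists of repeating a control for which $x(0)=x(\tau)$. It is judged by a vector of averages

$$y=\frac1\tau\int_0^\tau \tilde f(x(t),u(t))\,dt.\tag{1.2}$$

The usual theory optimizes over all such processes. Without feedback, however, a plant follows the intended trajectory only if that trajectory is stable. Two questions arise: 1) how much performance survives when stability is required; and 2) which property of the plant causes the loss.

Periodic operation can improve on steady operation in chemical reactors [2] and aircraft cruise [3]. The improvement is detected by first-order conditions [4] or by the $\Pi$ test [5], which Bernstein [1] extended to convex control sets and abnormal problems. He closes by observing that such tests disregard stability, and points to the irregular behavior of forced reactors found in [6]. Stabilized periodic operation of a reactor was studied in [7], and open-loop stable optimal gaits were computed in [8]. Vibrational control [9], [10] gives a structural result: a nonderogatory matrix can be stabilized by zero-mean oscillations of its entries exactly when its trace is negative. The oscillations required there need not be producible by the bounded inputs of a given plant.

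The purpose of this paper is to answer both questions for every plant that can be brought to rest in the sense of Assumption 2.1. The variational equation splits into irreducible factors. In each factor there is a distinguished subspace, carried along by the motion, and the only obstruction to stable operation is growth of volume in these subspaces. Every other instability can be removed at an arbitrarily small cost in average performance. Stability thus becomes a side constraint of the integral type already present in [1] and [4]. Sometimes the constraint says only that the mean divergence of $f$ is nonpositive. For cascades and monotone plants that criterion can be wrong, and the theorem supplies the correct one.

Two earlier ideas are essential to the proof. The first is that Lyapunov exponents can be mixed by turning an expanding direction into a contracting one. It appears in Mañé [11] and was developed by Bochi and Bonatti [12] and by Bochi and Morris [13], from whom we take the product used in Lemma C.3. Turaev [14] obtained a related criterion for stable orbits near homoclinic tangencies. In these works the system itself is perturbed. The second idea is the flag type of a semigroup with interior in a semisimple Lie group, due to San Martin and Tonelli [15]; see also [16]. Lemmas C.1 and C.2 are quantitative forms of parts of that theory. Here the plant is fixed, its derivatives are influenced only through (1.1), and the Lie group is derived from the plant without any rank condition on the variational equation.

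Section II formulates the problem, and Section III contains the main results. Section IV identifies the constraints for generic plants. Section V treats disturbances, Section VI gives examples, and Section VII concludes. Appendix A constructs the Lie group, Appendix B states the facts needed about it, and Appendix C proves Theorem 3.1.

## II. NOTATION AND PROBLEM FORMULATION

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be $C^\infty$ and $\tilde f:\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ be $C^1$. Controls are measurable. The letters $c,C$ denote positive constants that may change from line to line, and ri denotes relative interior. The following is assumed throughout.

**Assumption 2.1:** The set $U$ is compact and convex. There is a compact set $X\subset\mathbb R^n$ that no trajectory leaves. There is a steady state $(x_0,u_0)\in X\times\operatorname{int}U$ at which $A=f_x$ is Hurwitz and $(A,f_u)$ is controllable. Under $u\equiv u_0$, every trajectory in $X$ converges to $x_0$.

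Let $D$ be the set reachable from $x_0$. A *periodic process* is a solution $\gamma=(x(\cdot),u(\cdot),\tau)$ of (1.1) with $x(0)=x(\tau)$. Steady states are included. Its average (1.2) is $y(\gamma)$. Its *monodromy* $\Phi(\gamma)$ is the transition matrix over $[0,\tau]$ of

$$\dot z=f_x(x(t),u(t))z.\tag{2.1}$$

The Floquet exponents are the numbers $\tau^{-1}\log|\mu|$, where $\mu$ is an eigenvalue of $\Phi(\gamma)$, and $\chi(\gamma)$ is the largest of them. The process is *stable* if $\chi(\gamma)<0$. It is *globally attracting* if, in addition, every trajectory in $X$ converges to it under the repeated control.

### Stable Optimal Periodic Control Problem (SOPC)

Given a continuous function $J$ and a closed set $Y\subset\mathbb R^l$, minimize $J(y(\gamma))$ over stable periodic processes in $D$, subject to $y(\gamma)\in Y$.

The set $Y$ represents the equality and inequality side constraints of [1].

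By controllability and the implicit function theorem, $D$ contains a closed ball $\mathbb B$ about $x_0$. We can also steer each $x\in\mathbb B$ to $x_0$ in unit time by a control that depends smoothly on $x$ and equals $u_0$ when $x=x_0$. The convergence in Assumption 2.1 is uniform, so $u_0$ takes $X$ into $\operatorname{int}\mathbb B$ in a fixed time. These two steps form the *return*, which steers each state of $X$ to $x_0$ in a fixed time $T_0\ge1$.

A *loop* is a periodic process starting at $x_0$. A *rest* is a loop with $u\equiv u_0$. The *total* of a loop is $(\tau y(\gamma),\tau)\in\mathbb R^{l+1}$. Let $S$ be the semigroup of monodromies of loops, and let $\mathcal T$ be the linear span of their totals.

**Lemma 2.1:** There is a connected Lie subgroup $G\subset GL(n,\mathbb R)$ containing $S$ such that the monodromies of loops of some bounded duration contain a nonempty open subset of $G$. Likewise, the totals of loops of some bounded duration contain a nonempty open subset of $\mathcal T$.

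The proof is in Appendix A. For a periodic process $\gamma$ in $D$, let $\Psi$ be the transition matrix of (2.1) along a path from $x_0$ to $x(0)$, and let $\Psi'$ be that of the return from $x(0)$. Put

$$d=\Psi'\Psi,\qquad g_\gamma=\Psi^{-1}\Phi(\gamma)\Psi.\tag{2.2}$$

Since $d$ and $dg_\gamma$ lie in $S$, we have $g_\gamma\in G$. Changing the path conjugates $g_\gamma$ in $G$. We call $\gamma$ *regular* if $g_\gamma$ is an interior point, in $G$, of the set of matrices so obtained from periodic processes starting at $x(0)$. By Lemma 2.1, appending one suitable excursion makes any process regular.

Fix a chain of $G$-invariant subspaces

$$0=F_0\subset F_1\subset\cdots\subset F_p=\mathbb R^n$$

whose factors $V_i=F_i/F_{i-1}$ are irreducible. Consider also subspaces

$$F_{i-1}\subsetneq E_i\subset F_i,\qquad k_i=\dim(E_i/F_{i-1}).\tag{2.3}$$

The *extended plant* consists of (1.1) together with these subspaces, transported by (2.1). The orthogonal projector $Q$ onto a transported subspace obeys the Riccati equation

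$$\dot Q=(I-Q)f_xQ+Qf_x^T(I-Q).$$

Denote the extended state by $\xi$, its initial value over $x_0$ by $\xi_0$, and the set reachable from $\xi_0$ by $\hat D$. The logarithmic growth rate of volume in $E_i/F_{i-1}$ is

$$\sigma_i(\xi,u)=\operatorname{tr}\big[(Q_{E_i}-Q_{F_{i-1}})f_x(x,u)\big].$$

A periodic process of the extended plant in $\hat D$ is *admissible* if

$$\int_0^\tau\sigma_i\,dt\le0,\qquad i=1,\dots,p.\tag{2.4}$$

Let $\mathcal Y$ be the closure of the set of averages (1.2) of admissible processes. If $p=1$ and $k_1=n$, there are no additional states and $\sigma_1=\operatorname{div}f$.

## III. STABILITY AS A SIDE CONSTRAINT

We first determine what rare interruptions can do to a given process $\gamma$. An *$\varepsilon$-modification* of $\gamma$ is a periodic process made of whole periods of $\gamma$ and excursions from $x(0)$ back to $x(0)$. Each excursion lasts at least one time unit, and together they occupy at most a fraction $\varepsilon$ of the period. Define

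$$\chi_*(\gamma)=\lim_{\varepsilon\downarrow0}\ \inf\{\chi(\gamma'):\gamma'\text{ is an }\varepsilon\text{-modification of }\gamma\}.$$

**Theorem 3.1:** Under Assumption 2.1, the subspaces (2.3) can be chosen, independently of $\tilde f$, so that the following hold.

1) The extended plant can be steered from any state of $\hat D$ to $\xi_0$ within a fixed time.

2) Along each periodic process $\gamma$ in $D$, the limits
$$s_i(\gamma)=\lim_{t\to\infty}\frac1{k_it}\int_0^t\sigma_i\,dt'$$
exist and are the same for all initial states in $\hat D$ over $x(0)$. Put $s(\gamma)=\max_i s_i(\gamma)$.

3) For each such $\gamma$ we have $\chi_*(\gamma)\le s(\gamma)$. More precisely, for each $\varepsilon>0$ there is $C$ such that, for all large $N$, some loop $\gamma_N$ of duration $\tau_N$ satisfies
$$\|\Phi(\gamma_N)\|\le e^{(s(\gamma)+\varepsilon)\tau_N}\tag{3.1}$$
and consists of between $N$ and $CN$ periods of $\gamma$, together with other pieces of total duration at most $C$.

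4) If $\gamma$ is regular, then $\chi_*(\gamma)=s(\gamma)$.

The proof is in Appendix C. From now on the $E_i$ are those constructed there. Regularity is used only in part 4), and the next theorem does not depend on it.

**Theorem 3.2:** Under Assumption 2.1, the set $\mathcal Y$ is compact and convex. Every periodic process in $D$ with $\chi(\gamma)\le0$ has $y(\gamma)\in\mathcal Y$. Conversely, every point of $\operatorname{ri}\mathcal Y$ is exactly the average of a globally attracting periodic process in $D$.

*Proof:* Let $\chi(\gamma)\le0$. Steer from $x_0$ to $\gamma$, follow $N$ periods, return, rest for time $\varepsilon N$, and steer to $\xi_0$. Since $A$ is Hurwitz, the monodromy of this loop tends to zero as $N\to\infty$. It preserves the subspaces (2.3), so (2.4) eventually holds strictly. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $y(\gamma)\in\mathcal Y$. Applied to a rest, this construction also gives a periodic process $\gamma^-$ through $\xi_0$ for which (2.4) is strict.

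Call a loop *contracting* if its period map sends $X$ into $\mathbb B$ and has derivative of norm at most $1/2$ on $X$. Such a loop is globally attracting. We show that the averages of contracting loops are dense in $\mathcal Y$.

Take an admissible process, join $N$ of its periods to $\xi_0$, and append a fixed, sufficiently large number of copies of $\gamma^-$. The result satisfies $s<0$, and for large $N$ its average is nearly unchanged. Part 3) of Theorem 3.1 gives a loop $\gamma'$ with nearly the same average and $\|\Phi(\gamma')\|\le1/2$. Its period map contracts a small ball about $x_0$. Apply $u_0$ long enough to bring $X$ into this ball, and then repeat the control of $\gamma'$ many times. This is a contracting loop, with average as close as desired to $y(\gamma')$.

Let $\Sigma$ be the set of totals of contracting loops. It is closed under addition, so the compact set $\mathcal Y$ is convex. Any loop becomes contracting when followed by enough copies of a fixed contracting loop, and the number needed depends only on a bound for its duration. By Lemma 2.1, $\Sigma$ therefore contains a ball of $\mathcal T$, with center $z_0$ and radius $\rho>0$.

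Let $y\in\operatorname{ri}\mathcal Y$. The convex cone generated by $\Sigma$ is dense in the cone over $\mathcal Y\times\{1\}$. Hence $(y,1)$ is interior, in $\mathcal T$, to the cone generated by finitely many $z_1,\dots,z_r\in\Sigma$. Choose an integer $N$ with $N\rho>\sum_{j\ge1}|z_j|$. For large $t$ we can write $t(y,1)-Nz_0=\sum_{j\ge1} t_jz_j$ with $t_j\ge0$. Then

$$t(y,1)=\sum_{j\ge1}\lfloor t_j\rfloor z_j+N(z_0+e),\qquad |e|<\rho,$$

and the right side belongs to $\Sigma$. $\square$

**Corollary 3.1:** If $Y\cap\operatorname{ri}\mathcal Y$ is nonempty and dense in $Y\cap\mathcal Y$, the infimum in SOPC equals $\min\{J(y):y\in Y\cap\mathcal Y\}$. It is unchanged if global attraction is required. The hypothesis always holds when $Y=\mathbb R^l$.

*Remark 3.1:* Transporting a complete flag displays all $n$ Floquet exponents as averages, but constraining these $n$ averages only restates stability. Theorem 3.2 uses one constraint per irreducible factor, and admissible processes may be strongly unstable.

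We next obtain a necessary and sufficient test for improvement by stable periodic control. It takes the form of a dissipation inequality [17], with multipliers that price stability.

**Corollary 3.2:** Let $l=1$, $J(y)=y$, $Y=\mathbb R$, and $\bar J\in\mathbb R$. No stable periodic process in $D$ has cost below $\bar J$ if and only if there are $\theta_1,\dots,\theta_p\ge0$ and $W:\hat D\to\mathbb R$ such that every trajectory in $\hat D$ satisfies

$$W(\xi(t))-W(\xi(0))\le\int_0^t\Big(\tilde f-\bar J+\sum_i\theta_i\sigma_i\Big)dt'.\tag{3.2}$$

*Proof:* By Theorem 3.2, the first condition means $\mathcal Y\subset[\bar J,\infty)$. This follows from (3.2) by integrating over admissible processes.

Conversely, consider the closure of the set of averages $(y,\bar\sigma)$ of all periodic processes in $\hat D$. It is convex by concatenation and part 1) of Theorem 3.1. It misses $\{y<\bar J,\ \bar\sigma<0\}$, and $\gamma^-$ supplies a point with $\bar\sigma<0$. Separation gives $\theta\ge0$ with $y-\bar J+\theta^T\bar\sigma\ge0$ on this set. Let $W(\xi)$ be the infimum of the integral in (3.2) over trajectories from $\xi_0$ to $\xi$. It is finite because all these trajectories can be closed by one fixed path. Inequality (3.2) follows by concatenation. $\square$

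## IV. IDENTIFICATION OF THE CONSTRAINTS

**Proposition 4.1:** Let $v$ range over the Lie algebra generated by the fields $f(\cdot,u)$, $u\in U$. Suppose that the pairs consisting of $v(x_0)$ and the traceless part of $v_x(x_0)$ span $\mathbb R^n\times\mathfrak{sl}(n,\mathbb R)$. Then $G\supset SL(n,\mathbb R)$ and $p=1$.

*Proof:* The hypothesis is the rank condition for (1.1) coupled with the transition matrix of (2.1), normalized to have determinant one. By Krener's theorem [18], the set reachable from $(x_0,I)$ has interior in $\mathbb R^n\times SL(n,\mathbb R)$. Fix the first coordinate of an interior point and append the return. The normalized elements of $S$ then contain an open set. Thus the Lie algebra of $G$ projects onto $\mathfrak{sl}(n,\mathbb R)$, and taking commutators shows that it contains $\mathfrak{sl}(n,\mathbb R)$. $\square$

*Remark 4.1:* The hypothesis holds outside a proper algebraic subset of the Taylor coefficients of $f$ at $(x_0,u_0)$, up to a fixed order. Indeed, it follows from the nonvanishing of a determinant in these coefficients, so one example suffices. With the steady state at the origin, take
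$$f=u_1\partial_1+\sum_i x_1^{r_i}\partial_i+\sum_i\sum_{j\ge2}x_1^{r_{ij}}x_j\partial_i,$$
where the exponents are distinct positive multiples of three. Repeated brackets with $\partial_1$ produce every 1-jet at the origin. In this sense a generic plant has a single constraint.

The exponents of $\gamma$ on $V_i$, and the eigenvalues of a steady state on $V_i$, are defined through (2.2).

**Proposition 4.2:** Suppose $\dim V_i\ge2$ and the image of $G$ on $V_i$ contains $SL(V_i)$.

1) The number $k_i$ is the least $j$, $1\le j<\dim V_i$, for which $V_i$ has subspaces $E$ of dimension $j$ and $F$ of codimension $j$ with $gE\cap F=0$ for all $g\in S$. If there is no such $j$, then $k_i=\dim V_i$.

2) The number $s_i(\gamma)$ is the mean of the $k_i$ largest Floquet exponents on $V_i$.

3) Suppose some steady state in $D$ has on $V_i$ a simple pair of nonreal eigenvalues, with $j-1$ eigenvalues strictly to its right and all others strictly to its left. Then $k_i\ne j$.

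The proof is in Appendix C. It also shows, without the hypothesis on $G$, that $k_i=2$ whenever $\dim V_i=2$ and some steady state in $D$ has nonreal eigenvalues on $V_i$.

When the constraint is the divergence, periodic control is optimal among all open-loop controls. The volume argument is the standard one behind positivity of entropy production [19].

**Theorem 4.1:** Suppose $p=1$ and $k_1=n$. For each control on $[0,\infty)$ and almost every initial state in $D$, all limit points of $t^{-1}\int_0^t\tilde f\,dt'$ lie in $\mathcal Y$.

*Proof:* The Jacobian determinant $j_t(x)=\exp\int_0^t\operatorname{div}f\,dt'$ satisfies $\int_Xj_t\,dx\le\operatorname{vol}X$. Hence $\sum_NN^{-2}j_N(x)<\infty$ for almost every $x$. For such $x$, we have $\int_0^t\operatorname{div}f\,dt'\le C\log t$ for large $t$. Precede the trajectory by a path from $x_0$, and follow it by the return and a rest of length $C'\log t$. Since $\operatorname{tr}A<0$, this loop is admissible for suitable $C'$. Its average differs from the original one by $o(1)$. $\square$

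## V. THE EFFECT OF DISTURBANCES

Consider

$$\dot x=f(x,u)+w,\qquad |w(t)|\le\delta.\tag{5.1}$$

In this section $f$ and its first two derivatives are assumed bounded on $\mathbb R^n\times U$. This can be arranged by changing $f$ outside a neighborhood of $X$.

**Theorem 5.1:**

1) Let $\gamma$ be a periodic process in $D$ with $s(\gamma)<0$. There is $C$ such that, for all small $\delta$, some stable periodic process of period at most $C\log(1/\delta)$ has the following property. Under its repeated control, any initial error of size at most $\delta$, and any disturbance in (5.1), all limit points of the time averages of $\tilde f$ lie within $C/\log(1/\delta)$ of $y(\gamma)$.

2) Let $(\bar x,\bar u)$ be a steady state whose Jacobian $\bar A$ has an eigenvalue with positive real part. There is $c>0$ such that, for all small $\delta$, every open-loop control, and every initial state, some disturbance gives
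$$\liminf_{t\to\infty}\frac1t\int_0^t\big(|x-\bar x|^2+|u-\bar u|^2\big)dt'\ge\frac c{\log(1/\delta)}.\tag{5.2}$$

*Proof:* 1) Theorem 3.1 gives loops $\gamma_N$ with $\tau_N\le CN$, $\|\Phi(\gamma_N)\|\le1/2$, and $|y(\gamma_N)-y(\gamma)|\le C/N$. By Gronwall's inequality there is $\Lambda=e^{CN}$ such that, during one period, the deviation $e$ from $\gamma_N$ satisfies

$$|e(t)|\le\Lambda(|e(0)|+\delta),\qquad |e(\tau_N)|\le\tfrac12|e(0)|+\Lambda(|e(0)|^2+\delta).$$

If $16\Lambda^2\delta\le1$, the bound $|e|\le4\Lambda\delta$ passes from the start of one period to the next. Thus $|e(t)|\le5\Lambda^2\delta$ for all $t$. Take the largest $N$ with $\Lambda\le\delta^{-1/4}$. Then $N$ has order $\log(1/\delta)$, and the error in the averages is at most $C/N+C\sqrt\delta$.

2) Split $\mathbb R^n$ into the unstable subspace of $\bar A$ and its spectral complement, and write $e=(e^+,e^-)$. Choose $\vartheta>0$ and norms in which $e^{\bar A}$ expands the first subspace by at least $1+3\vartheta$ and has norm at most $1+\vartheta$ on the second. Fix a Euclidean unit vector $v$ in the first subspace.

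Let $T=\lceil C_0\log(1/\delta)\rceil$. Starting from the same state, compare the disturbances $0$ and $w=\delta v\mathbf 1_{[0,1]}$. Suppose that for both of them the integral in (5.2) over $[0,T]$ is less than a small constant $c_0$. The difference of the trajectories satisfies

$$\dot e=(\bar A+R(t))e+w,\qquad \int_j^{j+1}\|R\|\,dt\le C\sqrt{c_0},\qquad \int_0^T|e|^2dt\le4c_0.$$

For small $c_0$, the vector $e(1)$ lies in the cone $|e^-|\le|e^+|$ and satisfies $|e^+(1)|\ge c\delta$. Each later unit-time transition preserves this cone and expands $|e^+|$ by at least $1+2\vartheta$. Hence $|e|\ge c\delta(1+2\vartheta)^T$ on $[T-1,T]$, which is impossible for large $C_0$. One of the two disturbances therefore contributes at least $c_0$. Repeating this choice on successive intervals of length $T$ proves (5.2). $\square$

## VI. EXAMPLES

In each example the cost is the average of $x_1^2$. The first is the Duffing–van der Pol oscillator

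$$\dot x_1=x_2-\varphi(x_1),\qquad \dot x_2=x_1-x_1^3+u,\qquad |u|\le2,\tag{6.1}$$

where $\varphi(r)=r^3/3-\beta r$ and $|\beta|<1/3$. The proper function $x_2^2/2-x_1x_2+x_1^4/4-x_1^2/2$ decreases outside a compact set under every control, so a large sublevel set serves as $X$.

Take $u_0=1$, and let $r_0\approx1.325$ be the real root of $r^3-r=1$. The function

$$\tfrac12(x_2-\varphi(r_0))^2+\int_{r_0}^{x_1}(r^3-r-1)\,dr$$

has derivative $-(x_1^3-x_1-1)(\varphi(x_1)-\varphi(r_0))$. Both factors in parentheses have the sign of $x_1-r_0$, so LaSalle's principle gives global convergence. At the steady state with $x_1=r$, the linearization is controllable, with trace $\beta-r^2$ and determinant $3r^2-1$. At $r_0$ it is a stable focus. Thus Assumption 2.1 holds, $p=1$, and $k_1=2$. The steady states with $0\le r\le r_0$ lie in $D$, since they form a connected, locally controllable arc.

Constraint (2.4) says that the average of $x_1^2$ is at least $\beta$. The infimal costs are therefore as follows.

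| Mode of operation | Infimal cost |
|---|---|
| Periodic, with stability ignored | $0$ |
| Stable steady state | $1/3$ |
| Stable or globally attracting periodic | $\max(\beta,0)$ |

Periodic control gives no improvement in the classical problem, but it gives a strict improvement once stability is required. By Theorem 4.1, no open-loop control does better on a subset of $D$ of positive measure. If $\beta<0$, both parts of Theorem 5.1 apply to the saddle at the origin.

For the second example, replace $u$ in (6.1) by an actuator state with $\dot x_3=u-x_3$. Assumption 2.1 holds on $X\times[-2,2]$, and the same steady states are reachable. The divergence $\beta-x_1^2-1$ is now negative everywhere, so a trace criterion would predict cost zero. However, the plane $z_3=0$ is invariant under (2.1), and $p=2$. The focus gives $k_1=2$, and the integrands are $\sigma_1=\beta-x_1^2$ and $\sigma_2=-1$. The value remains $\max(\beta,0)$.

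The trace criterion can fail for irreducible plants as well. Consider

$$\dot x_1=x_1-x_1^3+x_2,\qquad \dot x_2=x_1-2x_2+u,\qquad |u|\le4.$$

Large discs are invariant. For $u_0=2$ this is a gradient system whose only critical point is a nondegenerate minimum, and Assumption 2.1 holds. The Lie algebra contains $\partial_1$, $\partial_2$, $x_1\partial_1$, $x_2\partial_1$, and $x_1\partial_2$, so $p=1$. Monodromies have positive entries and never move $(1,1)$ into the line through $(1,-1)$. Hence $k_1=1$ and $s=\chi$. Positivity also shows that $\chi$ is at least the average of $1-3x_1^2$. Every stable process therefore costs more than $1/3$, although the divergence is everywhere negative and the origin is a reachable steady state of cost zero.

## VII. CONCLUDING REMARKS

The stabilizing excursions are rare, but they need not be small. The results therefore concern global performance and complement the local tests of [1] and [5]. Theorem 5.1 shows that the best performance may be approached very slowly as the disturbance level falls.

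We have not given an algorithm for finding $G$ and the $E_i$ in general, although Section IV settles many cases. We also do not claim Theorem 4.1 for other values of $p$ and $k_i$. It remains open here whether a chaotic response can then outperform every stable periodic one under Assumption 2.1.

## APPENDIX A

We prove Lemma 2.1 by a maximal-rank argument modeled on [18]. A *smooth family* is a family of loops, indexed by a compact interval, whose monodromy $\Phi(r)$ and total are $C^1$ in $r$. Rests of variable duration form a smooth family. Concatenation with a fixed loop preserves smoothness.

Given a loop $\gamma$ with control $u$, apply $u_0+r(u-u_0)$ on $[0,\tau]$ and then return. Since $U$ is convex, this is a smooth family for $r\in[0,1]$. It joins a rest to the loop consisting of $\gamma$ followed by a rest of length $T_0$.

Let $\mathfrak g$ be the span of $\Phi'(r)\Phi(r)^{-1}$ over all smooth families. Concatenation shows that $g\mathfrak gg^{-1}=\mathfrak g$ for $g\in S$. Differentiating this identity along a family gives $[\Phi'\Phi^{-1},\mathfrak g]\subset\mathfrak g$. Thus $\mathfrak g$ is a Lie algebra. Let $G$ be the corresponding connected Lie subgroup.

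Rests show that $A\in\mathfrak g$. The monodromy of a smooth family solves a linear differential equation with coefficients in $\mathfrak g$, so it stays in $G$ if it starts there. The family above therefore gives $e^{AT_0}\Phi(\gamma)\in G$. Hence $S\subset G$, and smooth families give $C^1$ curves in $G$.

Concatenate finitely many smooth families with independent parameters, and let $\Gamma$ be the resulting monodromy. Choose the families and an interior parameter value so that
$$\mathfrak t=(\operatorname{range}d\Gamma)\Gamma^{-1}\subset\mathfrak g$$
has maximal dimension. Multiplying on the right by another family adds $\Gamma(\Phi'\Phi^{-1})\Gamma^{-1}$ to this space. Maximality gives $\Gamma\mathfrak g\Gamma^{-1}\subset\mathfrak t$, so $\mathfrak t=\mathfrak g$. Thus $\Gamma$ is a submersion at this parameter value, and its image contains an open set. The durations involved are bounded.

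The same families show that $\mathcal T$ is spanned by derivatives of totals. Concatenating families whose derivatives form a basis proves the second assertion. $\square$

## APPENDIX B

Let $\bar G$ be the image of $G$ on $\bigoplus_iV_i$. Its Lie algebra has a faithful completely reducible representation, so it is the direct sum of a semisimple algebra and its center [20]. Thus $\bar G=LZ$, where $L$ is connected and semisimple with finite center, and $Z$ is connected and central.

Let $L=K\exp(\mathfrak a)N^+$ be an Iwasawa decomposition. Write $\Delta$ for the simple restricted roots, $\mathfrak a^+$ for the closed positive chamber, $N^-$ for the opposite unipotent group, and $M$ for the centralizer of $\mathfrak a$ in $K$. Put $P^\pm=M\exp(\mathfrak a)N^\pm Z$. We use the following standard facts; see [21] and [22, Ch. 6].

**B1)** We have
$$\bar G=K\exp(\mathfrak a^+)KZ=K\exp(\mathfrak a)N^+Z=N^-\exp(\mathfrak a)KZ.$$
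The $\mathfrak a$-components in the first two decompositions are unique and are denoted by $a(g)$ and $b(g)$. The spaces $\bar G/P^\pm$ are compact, and $N^-P^+$ is dense in $\bar G$.

**B2)** Every representation of $L$ has an inner product for which $K$ is orthogonal and $\mathfrak a$ is symmetric. Its weights, counted with multiplicity, are invariant under root reflections. An irreducible representation has a highest weight $\lambda$, with $(\lambda,\alpha)\ge0$ for $\alpha\in\Delta$. Every weight is $\lambda$ minus a nonnegative combination of $\Delta$.

**B3)** (Tits.) For each $\alpha\in\Delta$ there is an irreducible representation $\rho_\alpha$ of $\bar G$, trivial on the center, whose highest weight $\omega_\alpha$ is nonzero and orthogonal to $\Delta\setminus\{\alpha\}$. The highest weight space is spanned by one unit vector $e_\alpha$. Every other weight is at most $\omega_\alpha-\alpha$ on $\mathfrak a^+$. In particular,
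$$\|\rho_\alpha(g)\|=e^{\omega_\alpha(a(g))},\qquad |\rho_\alpha(g)e_\alpha|=e^{\omega_\alpha(b(g))}.\tag{B.1}$$

**B4)** Every nonempty open subsemigroup of $\bar G$ contains a conjugate of an element $h\in M\exp(H)Z$ with $\alpha(H)>0$ for all $\alpha\in\Delta$; see also [15]. Iteration of $h$ attracts an open dense subset of $\bar G/P^+$ to the base point. The same holds for $h^{-1}$ on $\bar G/P^-$.

By Schur's lemma, $Z$ acts on $V_i$ through a field isomorphic to $\mathbb R$ or $\mathbb C$. The modulus of this action is $e^{\zeta_i}$, where
$$\zeta_i(g)=(\dim V_i)^{-1}\log\det(g|V_i).$$
The space $V_i$ is the sum of the $Z$-translates of one irreducible $L$-submodule. It therefore has a single highest weight $\lambda_i$, and

$$\log\|g|V_i\|=\lambda_i(a(g))+\zeta_i(g)+O(1).\tag{B.2}$$

The case $\Delta=\emptyset$ is allowed throughout.

## APPENDIX C

The functions of Appendix B are applied to elements of $G$ through their images in $\bar G$. Call an element *short* if it comes from a loop whose duration is bounded by a constant depending only on the plant. A loop of duration $\tau$ has $\|\Phi^{\pm1}\|\le e^{C\tau}$, and hence

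$$|a(\Phi)|+|\zeta_i(\Phi)|\le C(1+\tau).\tag{C.1}$$

The elements of $G$ having a neighborhood realized by loops of bounded duration form an open semigroup, which is nonempty by Lemma 2.1. Its image in $\bar G$ is open. After conjugating the decompositions, we obtain $h$ as in B4) and a symmetric open neighborhood $\mathcal N$ of $I$ such that all elements of $h\mathcal N$ and $\mathcal Nh$ are short.

**Lemma C.1:** For each $g\in\bar G$ there are short $\ell,\ell'$ with $\ell g\in P^+$ and $g\ell'\in P^-$.

*Proof:* Let $o$ be the base point of $\bar G/P^+$. For each point $o'$, B4) gives $\nu\in\mathcal N$ and $r\ge1$ with $h^r\nu o'\in\mathcal No$. The same $\nu$ and $r$ work near $o'$, so by compactness $r$ can be bounded. If $h^r\nu o'=\nu'o$, then the short element $h\nu'^{-1}h^r\nu$ sends $o'$ to $o$. Take $o'=go$. For the second assertion, apply the same argument to $h^{-1}$ and $g^{-1}$ on $\bar G/P^-$, and take inverses. $\square$

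Define

$$\psi_\alpha(g)=\langle e_\alpha,\rho_\alpha(g)e_\alpha\rangle,\qquad \Theta=\{\alpha\in\Delta:\psi_\alpha(g)=0\text{ for some }g\in S\}.$$

Multiplying $g$ on the left by an element of $P^-$, or on the right by an element of $P^+$, multiplies $\psi_\alpha(g)$ by a nonzero constant. The next lemma shows that growth associated with roots outside $\Theta$ cannot be cancelled.

**Lemma C.2:** Let $\alpha\notin\Theta$, and omit the subscript $\alpha$. For each neighborhood $\mathcal N'$ of $I$ there is $c>0$ such that

$$|\psi(gg')|\ge c\,|\rho(g)^Te|\,|\rho(g')e|\tag{C.2}$$

whenever $\psi(g\nu g')\ne0$ for all $\nu\in\mathcal N'$. Furthermore,

$$\min\{|\rho(g)e|,|\rho(g)^Te|\}\ge|\psi(g)|\ge c\|\rho(g)\|,\qquad g\in S.\tag{C.3}$$

*Proof:* By B1), the normalizations of $\rho(g)^Te$ and $\rho(g')e$ lie in the compact orbit $\rho(K)e$. If (C.2) fails, a sequence of such pairs $(\eta_j,\eta_j')$ converges to an orthogonal pair $(\eta,\eta')$. Write $\eta_j=\rho(\kappa_j)\eta$ and $\eta_j'=\rho(\kappa_j')\eta'$, with $\kappa_j,\kappa_j'\to I$ in $K$. For large $j$, the element $\nu=\kappa_j\kappa_j'^{-1}$ lies in $\mathcal N'$ and satisfies $\langle\eta_j,\rho(\nu)\eta_j'\rangle=0$. This is a contradiction.

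Now let $g\in S$. Applying (C.2) to $(g,h)$ and $(h,g)$ gives
$$|\rho(g)^Te|\le C|\psi(g)|,\qquad |\rho(g)e|\le C|\psi(g)|.$$
For fixed $\nu\in\mathcal N$, the first inequality applied to $h\nu g$ gives
$$|\rho(g)^T\rho(h\nu)^Te|\le C|\rho(g)e|.$$
By irreducibility and analyticity, finitely many of the vectors $\rho(h\nu)^Te$ form a basis. Thus $\|\rho(g)\|\le C|\rho(g)e|\le C|\psi(g)|$. $\square$

For roots in $\Theta$, a short loop does reduce the growth.

**Lemma C.3:** For $\alpha\in\Theta$ and $g\in\bar G$ there is a short $\ell$ such that

$$\omega_\alpha(a(g\ell g))\le2\omega_\alpha(a(g))-\alpha(a(g))+C.\tag{C.4}$$

*Proof:* Fix $g_\alpha\in S$ with $\psi_\alpha(g_\alpha)=0$. Write $g=\kappa_1\exp(a)\kappa_2z$ as in B1). Choose short $\ell_1,\ell_2$ with $\ell_1\kappa_1\in P^+$ and $\kappa_2\ell_2\in P^-$, and put $\ell=\ell_2g_\alpha\ell_1$. Then $\psi_\alpha(\kappa_2\ell\kappa_1)=0$.

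Consider the matrix of $\rho_\alpha(\exp(a)\kappa_2\ell\kappa_1\exp(a))$ in an orthonormal weight basis beginning with $e_\alpha$. Its first diagonal entry vanishes. By B3), every other entry is bounded by $Ce^{2\omega_\alpha(a)-\alpha(a)}$. Now use (B.1). $\square$

*Choice of the subspaces:* Let $\bar E_i\subset V_i$ be the sum of the weight spaces whose weights lie in $\lambda_i+\operatorname{span}\Theta$, and let $E_i$ be its preimage in $F_i$. The group $N^+$ raises weights, while $M\exp(\mathfrak a)Z$ preserves weight spaces. By B2), $P^+$ therefore preserves $\bar E_i$.

Let $\mu_i$ be the mean of the weights of $\bar E_i$, counted with multiplicity. It equals $\lambda_i$ minus a nonnegative combination of $\Theta$. Reflection invariance makes it orthogonal to $\Theta$. Distinct simple roots have nonpositive inner products, so $(\mu_i,\alpha)\ge0$ for $\alpha\notin\Theta$. Hence $\mu_i$ is a nonnegative combination of the $\omega_\alpha$ with $\alpha\notin\Theta$. By (B.1), the function

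$$q_i(g)=\mu_i(a(g))+\zeta_i(g)$$

is subadditive. By (B.2),

$$q_i(g)-C\le\log\|g|V_i\|\le q_i(g)+C\sum_{\alpha\in\Theta}\alpha(a(g))+C.\tag{C.5}$$

The Iwasawa decomposition shows that $g$ multiplies volume on $\bar E_i$ by $\exp[k_i(\mu_i(b(g))+\zeta_i(g))]$. For $g\in S$, (B.1) and (C.3) give $\mu_i(b(g))=\mu_i(a(g))+O(1)$. Thus, uniformly over loops with monodromy $g$ and initial extended state $\xi_0$,

$$\int_0^\tau\sigma_i\,dt=k_iq_i(g)+O(1).\tag{C.6}$$

*Proof of Theorem 3.1:*

1) Extend a trajectory from $\xi_0$ by the return, obtaining a loop with monodromy $g$. Append a short $\ell$ with $\ell g\in P^+$. This restores all the $E_i$ and $F_i$.

2) Go from $x_0$ to $\gamma$, follow $N$ periods, and return. By (2.2), the monodromy is $dg_\gamma^N$. Subadditivity and (C.6) give

$$s_i(\gamma)=\lim_N\frac{q_i(g_\gamma^N)}{N\tau}=\inf_N\frac{q_i(g_\gamma^N)}{N\tau}.\tag{C.7}$$

Conjugating $g_\gamma$ does not change this limit.

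3) Put $T=N\tau$ and $g_0=dg_\gamma^N$, and fix $\eta\in(0,1)$. If some $\alpha\in\Theta$ satisfies $\alpha(a(g_j))>\eta2^jT$, use Lemma C.3 to form the loop with monodromy $g_{j+1}=g_j\ell g_j$. Otherwise stop.

The function $\Omega(g)=\sum_{\alpha\in\Delta}\omega_\alpha(a(g))$ is nonnegative. By (C.4) and subadditivity of the other summands,

$$2^{-j-1}\Omega(g_{j+1})\le2^{-j}\Omega(g_j)-\eta T/2+C2^{-j}.$$

Since $\Omega(g_0)\le CT$ by (C.1), the procedure stops at some $j\le C/\eta$. Subadditivity gives $q_i(g_j)\le2^j(q_i(g_0)+C)$. The stopping rule, (C.5), and (C.7) now yield, for large $N$,

$$\log\|g_j|V_i\|\le2^jT(s(\gamma)+C\eta),\qquad i=1,\dots,p,$$

with $C$ independent of $\eta$.

It remains to control the off-diagonal blocks. Identify $\mathbb R^n$ with $\bigoplus_iV_i$, and write $g_j$ as its block diagonal part plus a strictly block triangular part. The latter has norm at most $e^{C2^jT}$. In the expansion of $g_j^r$, every term containing $p$ or more strictly triangular factors vanishes. Therefore

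$$\log\|g_j^r\|\le r2^jT\big(s(\gamma)+C\eta+C/r\big)+Cr.$$

Choose $\eta$ small and $r$ large in terms of $\varepsilon$. The corresponding loop contains $r2^jN$ periods of $\gamma$, and its other pieces have total duration at most $Cr2^j$. Since $j$ is bounded independently of $N$, this proves (3.1). Viewed from $x(0)$, these loops are $O(1/N)$-modifications, so $\chi_*(\gamma)\le s(\gamma)$.

4) Let $S'$ consist of $I$ and the matrices (2.2) of periodic processes starting at $x(0)$, so that $dS'\subset S$. Let $g,g'\in S'$ and $\alpha\notin\Theta$. By regularity, (C.2) applies to the pair $(dgg_\gamma,g')$, with a neighborhood independent of $g$ and $g'$. Apply (C.3) to $dgg_\gamma$ and $dg'$. This gives
$$\|\rho_\alpha(gg_\gamma g')\|\ge c\|\rho_\alpha(g)\|\,\|\rho_\alpha(g')\|,$$
and consequently

$$q_i(gg_\gamma g')\ge q_i(g)+q_i(g')-C.\tag{C.8}$$

Consider $r$ periods of an $\varepsilon$-modification $\gamma'$ of period $\tau'$. The number of excursions and their total duration are both at most $\varepsilon r\tau'$. Apply (C.8) at the first and last period of each run of $\gamma$, once if they coincide. Bound the remainder of each run below by (C.7), and each excursion by (C.1). We obtain

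$$q_i(g_{\gamma'}^r)\ge r\tau'(s_i(\gamma)-C\varepsilon)-C.$$

Use (C.5) and let $r\to\infty$. Then $\chi(\gamma')\ge s_i(\gamma)-C\varepsilon$ for every $i$, which proves 4). $\square$

*Proof of Proposition 4.2:* In an ordered weight basis of $V_i$, the algebra $\mathfrak a$ acts by $\operatorname{diag}(t_1,t_2,\dots)$, and $\Delta$ contains the roots $\alpha_j=t_j-t_{j+1}$. The function $|\psi_{\alpha_j}(g)|$ is a positive power of the absolute value of the $j$th leading principal minor of $e^{-\zeta_i(g)}g|V_i$. Indeed, the two functions agree on the dense set $N^-P^+$.

If $\alpha_j\notin\Theta$, the span of the first $j$ basis vectors is therefore never moved to meet the span of the others. If $\alpha_j\in\Theta$, the element $\ell$ constructed in Lemma C.3 makes any prescribed pair of subspaces of these dimensions meet, since $\kappa_1$ and $\kappa_2$ are arbitrary. By construction, $k_i$ is the first $j$ with $\alpha_j\notin\Theta$, or $\dim V_i$ if there is none. This proves 1).

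We also have $q_i(g)=k_i^{-1}\log\|\bigwedge^{k_i}(g|V_i)\|$, so (C.7) gives 2).

For 3), let $\bar A$ be the Jacobian at the steady state, conjugated as in (2.2). For $g,g'\in S$, the $j$th leading minor of $g'de^{t\bar A}g$ on $V_i$ has the form
$$e^{\sigma t}\big(\operatorname{Re}(ze^{\sqrt{-1}\,\omega t})+o(1)\big),\qquad\omega\ne0.$$
Since $S$ has interior and $\bigwedge^jV_i$ is irreducible, $g$ and $g'$ can be chosen so that $z\ne0$. The minor then changes sign, so $\alpha_j\in\Theta$.

Finally, if $\dim V_i=2$, then $L$ acts on $V_i$ either as $SL(V_i)$ or trivially. In the first case 3) applies, and in the second $\bar E_i=V_i$. $\square$

## REFERENCES

[1] D. S. Bernstein, "Control constraints, abnormality, and improved performance by periodic control," *IEEE Trans. Automat. Contr.*, vol. AC-30, pp. 367–376, 1985.

[2] J. E. Bailey, "Periodic operation of chemical reactors: A review," *Chem. Eng. Commun.*, vol. 1, pp. 111–124, 1973.

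[3] J. L. Speyer, "Nonoptimality of the steady-state cruise for aircraft," *AIAA J.*, vol. 14, pp. 1604–1610, 1976.

[4] E. G. Gilbert, "Optimal periodic control: A general theory of necessary conditions," *SIAM J. Contr. Optimiz.*, vol. 15, pp. 717–746, 1977.

[5] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Automat. Contr.*, vol. AC-18, pp. 33–38, 1973.

[6] D. Sincic and J. E. Bailey, "Pathological dynamic behavior of forced periodic chemical processes," *Chem. Eng. Sci.*, vol. 32, pp. 281–286, 1977.

[7] M. Matsubara and K. Onogi, "Stabilized suboptimal periodic control of a chemical reactor," *IEEE Trans. Automat. Contr.*, vol. AC-23, pp. 1005–1008, 1978.

[8] K. D. Mombaur, H. G. Bock, J. P. Schlöder, and R. W. Longman, "Open-loop stable solutions of periodic optimal control problems in robotics," *Z. Angew. Math. Mech.*, vol. 85, pp. 499–515, 2005.

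[9] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Automat. Contr.*, vol. AC-25, pp. 755–762, 1980.

[10] R. Bellman, J. Bentsman, and S. M. Meerkov, "On vibrational stabilizability of nonlinear systems," *J. Optimiz. Theory Appl.*, vol. 46, no. 4, 1985.

[11] R. Mañé, "An ergodic closing lemma," *Ann. Math.*, vol. 116, pp. 503–540, 1982.

[12] J. Bochi and C. Bonatti, "Perturbation of the Lyapunov spectra of periodic orbits," *Proc. London Math. Soc.*, vol. 105, pp. 1–48, 2012; arXiv:1004.5029.

[13] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, pp. 477–509, 2015; arXiv:1309.0319.

[14] D. Turaev, "On dimension of non-local bifurcational problems," *Int. J. Bifurcation Chaos*, vol. 6, pp. 919–948, 1996.

[15] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, pp. 59–88, 1995.

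[16] F. Colonius and W. Kliemann, *The Dynamics of Control*. Boston, MA: Birkhäuser, 2000.

[17] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[18] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Contr.*, vol. 12, pp. 43–52, 1974.

[19] D. Ruelle, "Positivity of entropy production in nonequilibrium statistical mechanics," *J. Statist. Phys.*, vol. 85, pp. 1–23, 1996.

[20] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 1–3*. Berlin: Springer, 1989, Ch. I, §6.

[21] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Boston, MA: Birkhäuser, 2002.

[22] Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups*. Cham: Springer, 2016.
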